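\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Radial Methods for Non-Lipschitz Convex Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the dimension-free cost of minimizing a sum of $m$ arbitrary closed convex functions from a known strictly feasible point. The summands may be non-smooth, non-Lipschitz and infinite-valued, each query concerns one summand, and the output must be exactly feasible. Let $\Lambda=D/(R\epsilon)$, where $D$ is the search radius, $R$ is the depth of the known point and $\epsilon$ is the relative accuracy. The radial subgradient method takes $O(\Lambda^2)$ passes over the sum. We show that the optimal number of subgradient queries is $\widetilde\Theta(m\Lambda^{2/3}+\Lambda^2)$, and that it is $\widetilde\Theta(m\Lambda^{2/3}+\sqrt m\,\Lambda)$ when proximal maps are available. One algorithm attains both bounds. Thus for large sums, radial line searches are as powerful as orthogonal projections. The known point is essential: if a point of depth $R$ exists but is not given, then $\Omega(mD^2/R^2)$ queries are needed, even with proximal maps.
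\end{abstract}

\section{Introduction}

Our problem is to minimize $f=f_1+\dots+f_m$, where each $f_i:\R^n\to\R\cup\{\infty\}$ is convex and lower-semicontinuous, given one point interior to all of the domains. We impose no growth, smoothness or Lipschitz condition. Examples include programs with many convex constraints, Poisson likelihoods, and two-stage stochastic programs whose scenarios can become infeasible.

We place the known point at the origin and subtract constants so that every $f_i(0)<0$. Write $B(\rho)$ for the closed Euclidean ball of radius $\rho$ about the origin. By continuity, there is an $R>0$ with
\begin{equation}\label{eq:R}
f_i(x)\le 0\qquad\text{for all $x\in B(R)$ and all $i$.}
\end{equation}
Fix $D\ge R$, let $\hat x$ minimize $f$ over $B(D)$, and put $\hat f=f(\hat x)$. This is the optimal value whenever a minimizer lies within distance $D$. For $0<\epsilon<1$, we call $x$ an \emph{$\epsilon$-solution} if
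\[
\frac{f(x)-\hat f}{0-\hat f}\le\epsilon,\qquad\text{and we set}\qquad \Lambda=\frac{D}{R\epsilon}.
\]
In particular, an $\epsilon$-solution lies in the domain of every summand.

Renegar \cite{Renegar} and Grimmer \cite{GrimmerRadial} showed that for a single function, a strictly feasible point can replace both Lipschitz continuity and projections. Grimmer's method finds an $\epsilon$-solution in $O(\Lambda^2)$ iterations, each consisting of a subgradient step and a line search. On a sum, however, every iteration examines all $m$ terms. For Lipschitz sums, one samples a single term per iteration and the factor $m$ disappears. That argument fails here, since one unsampled term can make the objective infinite. We ask how much of the benefit of sampling survives.

We count queries in two models, working in exact arithmetic. In the \emph{first-order model}, a query $(i,x)$ returns $f_i(x)$ and a subgradient of $f_i$ at $x$. If no subgradient exists, it returns $f_i(x)$ and a vector $a\ne0$ with $\ip{a}{y}\le\ip{a}{x}$ for all $y\in\dom f_i$. In the \emph{proximal model}, a query also names some $\lambda>0$ and additionally receives
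\[
\prox_{\lambda f_i}(x)=\operatorname*{argmin}_y\Big\{f_i(y)+\tfrac1{2\lambda}\norm{y-x}^2\Big\}.
\]
For an indicator function, this is the orthogonal projection. In both models, the answer is a fixed function of the query.

The radial reformulation of \cite{GrimmerRadial} does not preserve sums, so we transform each summand separately. A \emph{cut} of $f_i$ is a pair $p=(g,b)$ with $f_i(x)\ge\ip gx-b$ for all $x$. The cuts form a convex set $\C_i$, and by our normalization each of them has
\begin{equation}\label{eq:cut}
b\ge R\norm g\qquad\text{and}\qquad b>0 .
\end{equation}
We measure pairs with the seminorm $|p|=|b|$ in the first-order model and $|p|=R\norm g$ in the proximal model. The \emph{weight} of a cut is $w(p)=|p|+1/m$.

\begin{definition}
Let $\psi(t)=\int_0^t\ln(1+ms)\,ds$. The \emph{softening} of $f_i$ of level $\delta>0$ is
\[
\phi_i(x)=\sup_{p\in\C_i}\ell_p(x),\qquad\text{where}\quad \ell_p(x)=\ip gx-b-\delta\psi(|p|).
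\]
Given a tolerance $\zeta>0$, a cut $p$ is \emph{accurate at $x$} if $\ell_p(x)\ge\phi_i(x)-\zeta w(p)$.
\end{definition}

Softening turns an abrupt wall into an exponential one. As a result, the weight of an accurate cut changes by at most a factor of two over a distance of order $\delta R$, whatever $f_i$ is (Lemma~\ref{lem:stable}). One pass over the sum therefore gives sampling probabilities that remain valid on a whole ball. An accurate cut can be found by a deterministic line search (Proposition~\ref{prop:search}), which in the first-order model runs along the segment from $x$ to the origin. We write $g_i(x)$ and $w_i(x)$ for the slope and weight of the cut it returns.

Algorithm~\ref{alg} attempts to improve a given objective value by the factor $1+\alpha$, where $0<\alpha\le1/8$. With $\Lambda_\alpha=D/(R\alpha)$, its parameters are
\[
L=\ln(1+8m\Lambda_\alpha),\qquad \delta=\frac{\alpha}{2L},\qquad r=\frac{\delta R}{32},\qquad \zeta=\frac{\alpha\tau}{48},\qquad N=\Big\lceil\frac{\tau D^2}{\alpha\eta}\Big\rceil,
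\]
where
\begin{align*}
\tau&=\frac{1}{4L}\,\Lambda_\alpha^{-2/3}, & \eta&=\frac{\alpha R^2}{80} &&\text{in the first-order model,}\\
\tau&=\frac1{4L}\min\Big\{\Lambda_\alpha^{-2/3},\frac{\sqrt m}{\Lambda_\alpha}\Big\}, & \eta&=\frac{rR}{20\tau} &&\text{in the proximal model.}
\end{align*}

\begin{algorithm}[t]
\caption{Sampled Radial Method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\alpha$, and $x\in B(2D)$ with $f(x)\le f(0)$. Scale all $f_i$ by one positive constant so that $f(x)=-1$.
\STATE $v=0$
\FOR{$\text{block}=1,\dots,\lceil 2720/\tau\rceil$}
\STATE $k=0$, \ $u_0=v$, \ $q_0=(1-\tau)x+\tau v$
\STATE \textbf{if} $f\big(\frac{y}{1+\alpha}\big)\le-(1+\alpha)$ for some $y\in\{x,q_0\}$ \textbf{then} return $\frac{y}{1+\alpha}$ \hfill\COMMENT{Radial test}
\STATE $\omega_i=w_i(q_0)$ for all $i$, \ $W=\sum_i\omega_i$ \hfill\COMMENT{Full pass}
\STATE $c_i=g_i(x)$ if the model is proximal and $w_i(x)\le4\omega_i$; otherwise $c_i=0$. \ Put $c=\sum_ic_i$.
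\WHILE{$k<N$ and $\norm{q_k-q_0}\le r/2$}
\STATE Draw $i$ with probability $\omega_i/W$ and put $G_k=(g_i(q_k)-c_i)/\omega_i+c/W$
\STATE $u_{k+1}=u_k-\eta G_k$, \ $q_{k+1}=(1-\tau)x+\tau u_{k+1}$, \ $k:=k+1$ \hfill\COMMENT{Sampled step}
\ENDWHILE
\STATE $x:=x+\frac1{NW}\sum_{j=1}^k(q_j-x)$
\STATE $v:=(v+u_k)/2$, and then $v:=v/\max\{1,\norm v/D\}$ \hfill\COMMENT{Keep half of the movement}
\ENDFOR
\STATE Report failure and return the input point.
\end{algorithmic}
\end{algorithm}

The full method starts at the origin. For each $\alpha=2^{-3},2^{-4},\dots,2^{-J}$, where $J=\lceil\log_2(5/\epsilon)\rceil$, it calls Algorithm~\ref{alg} $O(\log(2\Lambda))$ times, passing each output to the next call. Its guarantees are the following.

\begin{theorem}\label{thm:first}
In the first-order model, the method returns an $\epsilon$-solution with probability at least $3/4$ using
\[
O\Big(\big(m\Lambda^{2/3}+\Lambda^2\big)\log^3(2m\Lambda)\Big)\quad\text{queries.}
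\]
\end{theorem}

\begin{theorem}\label{thm:prox}
In the proximal model, the method returns an $\epsilon$-solution with probability at least $3/4$ using
\[
O\Big(\big(m\Lambda^{2/3}+\sqrt m\,\Lambda\big)\log^3(2m\Lambda)\Big)\quad\text{queries.}
\]
\end{theorem}

The values of $R$ and $D$ need not be known. One can run all guesses $(2^a,2^b)$ with integers $a\le b$ side by side, give each a share of the queries proportional to $(1+a^2)^{-1}(1+b^2)^{-1}$, and keep the best output. This costs a further factor of $O((1+\log^2R)(1+\log^2D))$.

Neither bound can be improved beyond its logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $D\ge4R$ and $\epsilon\le1/100$, and let $n$ be sufficiently large. Suppose a randomized algorithm returns an $\epsilon$-solution with probability at least $1/2$ on every instance satisfying \eqref{eq:R}. Then in the worst case it makes $\Omega(m\Lambda^{2/3}+\Lambda^2)$ queries in the first-order model, and $\Omega(m\Lambda^{2/3}+\sqrt m\,\Lambda)$ queries in the proximal model.
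\end{theorem}

For Lipschitz summands, $O(\Lambda^2)$ first-order queries or $\widetilde O(m+\sqrt m\,\Lambda)$ proximal queries suffice \cite{WS}. So the whole price of dropping Lipschitz continuity is $\widetilde\Theta(\Lambda^{2/3})$ passes over the sum. Moreover, the two models have the same complexity, up to logarithms, once $m\ge\Lambda^{4/3}$. For such sums, the projections that radial methods avoid would not help even if they were free.

Our last theorem concerns the strictly feasible point itself. For a single function, the $O(\Lambda^2)$ bound does not require knowing it. If $f\le0$ on a ball of radius $R$ centered at an unknown $\bar x\in B(D)$, then the ball of radius $\epsilon R$ about $(1-\epsilon)\hat x+\epsilon\bar x$ consists of $\epsilon$-solutions, and normalized subgradient steps of length $\epsilon R$ reach an $\epsilon$-solution within $\Lambda^2$ iterations (compare \cite{NesterovBook}). On a sum this takes $O(m\Lambda^2)$ queries. For constant $\epsilon$, nothing better is possible.

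\begin{theorem}\label{thm:center}
Let $m\ge2$ and $D\ge6R$, and let $n$ be sufficiently large. Keep the origin strictly feasible with every $f_i(0)<0$, but replace \eqref{eq:R} by the promise that all $f_i\le0$ on one unknown ball of radius $R$ inside $B(D)$. Then, in either model, finding a $\frac14$-solution with probability at least $1/2$ requires $\Omega(mD^2/R^2)$ queries.
\end{theorem}

Being told the center of that ball thus reduces the number of passes over a large sum from $(D/R)^2$ to about $(D/R)^{2/3}$.

Section~\ref{sec:compare} relates these results to earlier ones. Section~\ref{sec:prelim} develops the softening, Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

\subsection{Comparison to Previous Results}\label{sec:compare}

Applied to a sum, the radial methods of \cite{Renegar,GrimmerRadial,GrimmerDuality} make $\widetilde O(m\Lambda^2)$ queries, and we know of no better dimension-free bound for arbitrary summands. The multiradial methods of \cite{SG} allow a different center for each constraint, but still evaluate every constraint at each iteration. One difference in assumptions should be noted. The radius in \cite{GrimmerRadial} is defined by $f$ alone, whereas \eqref{eq:R} is imposed on each summand and can force a smaller $R$. This parallels the usual requirement that each summand, and not only the sum, be Lipschitz.

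Stochastic methods that go beyond Lipschitz continuity generally replace it with a growth bound on the subgradients or with continuity relative to a reference function \cite{GrimmerStochastic,Lu,Kovalev}. Methods that sample constraints \cite{Nedic,Fercoq} approach feasibility in the limit or in an averaged sense.

The closest results concern the maximum of Lipschitz functions.

\begin{theorem}[Carmon et al.\ \cite{Thinking}, Asi et al.\ \cite{Asi}]
In high dimension, minimizing the maximum of $m$ convex $1$-Lipschitz functions over the unit ball to additive accuracy $1/\Lambda$ takes $\widetilde\Theta(m\Lambda^{2/3}+\Lambda^2)$ first-order queries.
\end{theorem}

The bound $\widetilde O(m\Lambda^{2/3}+\sqrt m\,\Lambda)$ also appears in \cite{Thinking}, for functions that are in addition $O(\Lambda)$-smooth. Carmon and Hausler \cite{CH} extend this approach to robust averages of Lipschitz losses. Our exponents therefore come from this line of work. So does the plan of refreshing sampling weights only $\widetilde O(\Lambda^{2/3})$ times, which rests on the ball acceleration of \cite{Ball}. If all summands but one are indicator functions, the radial reformulation is a maximum of Lipschitz functions, and that case of Theorem~\ref{thm:first} is essentially a consequence of \cite{Asi}. For general summands, the reformulation is only implicitly defined and is neither a sum nor a maximum. Our contribution is to show that no closed convex summands are harder than constraints, to settle the proximal model, and to show that the known center is needed.

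Our acceleration scheme also differs from those of \cite{Thinking,Asi}. It solves no subproblem to a prescribed accuracy, searches for no regularization parameter, and needs no debiasing. Its parts have precedents. Smoothing through the dual is due to Nesterov \cite{NesterovSmooth}. The inner loop resembles gradient sliding \cite{Lan}. The coupling of $q_k$ to $x$ and the control variates follow \cite{Katyusha,MiG}. Damping the update of $x$ is in the spirit of \cite{OptimalMS}, and keeping only part of the inner movement is the update of the Lookahead optimizer \cite{Lookahead}. The lower bounds adapt the constructions of \cite{NY,WS,Thinking}.

\section{Preliminaries}\label{sec:prelim}

Throughout this section, $\alpha$ is fixed and $f$ is scaled as in Algorithm~\ref{alg}, so that $f(0)\ge-1$. Since $\Lambda_\alpha\ge8$, in both models the parameters satisfy
\begin{equation}\label{eq:params}
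L>4,\qquad \frac1{4L\Lambda_\alpha}\le\tau\le\frac1{16L},\qquad \zeta\le\frac{\delta}{64},\qquad \tau\eta\le\frac{rR}{4},\qquad \frac r\tau\le D .
\end{equation}
Let $p_i^0=(g_i^0,b_i^0)$ be a cut of $f_i$ that is tight at the origin. Then $\sum_ib_i^0=-f(0)\le1$, and \eqref{eq:cut} gives
\begin{equation}\label{eq:below}
f_i(x)\ge f_i(0)\,(1+\norm x/R).
\end{equation}
Every cut has $R\norm g\le|p|\le b$, and $\psi$ is nonnegative and superlinear. Hence $\phi_i$ is finite, convex and at most $f_i$. We write $\Phi=\sum_i\phi_i$.

Although $\Phi$ only underestimates $f$, a short radial step turns any negative value of $\Phi$ into a true objective value. This is the source of exact feasibility.

\begin{proposition}\label{prop:recover}
If $x\in B(2D)$ and $\Phi(x)\le0$, then $f\big(\frac{x}{1+\alpha}\big)\le\frac{\Phi(x)}{1+\alpha}$.
\end{proposition}
\begin{proof}
For a family $P=((g_i,b_i))_i\in\prod_i\C_i$, define the linear functions
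\[
b(P)=\sum_ib_i,\qquad H(P)=\sum_i\ip{g_i}{x}-(1+\alpha)b(P).
\]
Each $f_i$ is the supremum of its affine minorants, so $(1+\alpha)f(x/(1+\alpha))=\sup_PH(P)$. We must show that $H(P)\le\Phi(x)$ for every $P$.

If $b(P)\le8\Lambda_\alpha$, then $\delta\psi(|p_i|)\le\delta Lb_i=\alpha b_i/2$ for each $i$, and so
\begin{equation}\label{eq:small}
H(P)\le\Phi(x)-\alpha b(P)/2 .
\end{equation}
Otherwise, let $P_0=(p_i^0)_i$ and let $P_1$ be the point between $P_0$ and $P$ with $b(P_1)=8\Lambda_\alpha$. We have $H(P_0)\ge-2D/R-(1+\alpha)\ge-4D/R$, while \eqref{eq:small} gives $H(P_1)\le\Phi(x)-4D/R\le H(P_0)$. Thus $H$ is nonincreasing along the segment from $P_0$ to $P$, and $H(P)\le H(P_1)\le\Phi(x)$.
\end{proof}

Next we compare the cuts found at two different points.

\begin{lemma}\label{lem:stable}
Let $p=(g,b)$ and $p'=(g',b')$ be cuts of $f_i$ that are accurate at $x$ and $y$, respectively. Put $\bar w=\max\{w(p),w(p')\}$. Then
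\begin{align}
\phi_i(y)-\ell_p(y)&\ge\frac{\delta|p-p'|^2}{4\bar w}-\zeta w(p'),\label{eq:lowerB}\\
\phi_i(y)-\ell_p(y)&\le\norm{g-g'}\,\norm{x-y}-\frac{\delta|p-p'|^2}{4\bar w}+3\zeta\bar w.\label{eq:upperB}
\end{align}
If $\norm{x-y}\le r$, then $w(p)/2\le w(p')\le2w(p)$.
\end{lemma}
\begin{proof}
We have $\psi''(t)=1/(t+1/m)$ and $\psi'(t)/t\ge1/(t+1/m)$. So on any Euclidean space, the Hessian of $a\mapsto\psi(\norm a)$ is at least $1/(\norm a+1/m)$ times the identity. The midpoint of $p$ and $p'$ is a cut, and by this strong convexity,
\[
\phi_i(y)\ge\ell_{(p+p')/2}(y)\ge\tfrac12\ell_p(y)+\tfrac12\ell_{p'}(y)+\frac{\delta|p-p'|^2}{8\bar w}.
\]
Substituting $\ell_{p'}(y)\ge\phi_i(y)-\zeta w(p')$ proves \eqref{eq:lowerB}. Accuracy of the two cuts also gives
\[
\phi_i(y)-\ell_p(y)\le\ell_{p'}(y)-\ell_p(y)+\zeta\bar w\le\ip{g'-g}{y-x}+\ell_{p'}(x)-\phi_i(x)+2\zeta\bar w .
\]
Applying \eqref{eq:lowerB} with the two points exchanged proves \eqref{eq:upperB}.

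Finally, suppose $\norm{x-y}\le r$. Combining the two inequalities with $\norm{g-g'}\le2\bar w/R$ yields
\[
|p-p'|^2\le\bar w^2\Big(\frac{4r}{\delta R}+\frac{8\zeta}{\delta}\Big)\le\frac{\bar w^2}4 .
\]
Hence $|w(p)-w(p')|\le\bar w/2$.
\end{proof}

It remains to show that accurate cuts are cheap.

\begin{proposition}\label{prop:search}
In either model, a cut of $f_i$ that is accurate at a given $x\in B(2D)$ can be found deterministically with $O(L)$ queries.
\end{proposition}
\begin{proof}
Let $\xi=\zeta/3$, and note that $\log(1/\xi)=O(L)$. For $s\ge0$, put
\[
\beta(s)=(e^{s/\delta}-1)/m,\qquad \chi(s)=\max_{t\ge0}\{st-\delta\psi(t)\}.
\]
Then $\beta$ is the inverse of $\delta\psi'$, and $\chi'=\beta$. It suffices to find a cut $p=(g,b)$ and numbers $F\in\R$ and $s\ge0$ such that
\begin{enumerate}
\item[(i)] $\ip{g'}{x}-b'\le F+s|p'|$ for every cut $p'=(g',b')$;
\item[(ii)] $\ip gx-b\ge F+(s-\xi)|p|$;
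\item[(iii)] $|p|=\beta(s_0)$ for some $s_0$ with $|s-s_0|\le\xi$.
\end{enumerate}
Indeed, (i) gives $\phi_i(x)\le F+\chi(s)$. Using (ii), (iii) and $\xi\le\delta$, we then get
\[
\phi_i(x)-\ell_p(x)\le\int_{s_0}^s\big(\beta(s')-\beta(s_0)\big)\,ds'+\xi|p|\le(e-1)\xi w(p)+\xi w(p)\le\zeta w(p).
\]

\emph{First-order model.} To test a value $s\ge0$, query the point $y_s=x/(1+s)$. Call $s$ \emph{high} if a subgradient $g$ is returned and $b=\ip g{y_s}-f_i(y_s)$ is at most $\beta(s)$. Otherwise call it \emph{low}. The value $0$ is low because $b>0$. For $s=4D/R$ we have $y_s\in B(R/2)$, so a subgradient is returned, and \eqref{eq:cut} and \eqref{eq:below} give $b\le b/2+3/2$. Thus $b\le3\le\beta(s)$, and this value is high.

Bisection now finds a low $s_-$ and a high $s_+$ with $0<s_+-s_-\le\xi$. Let $(g_+,b_+)$ be the cut obtained at $s_+$. There is also a cut $(g_-,b_-)$ with
\begin{equation}\label{eq:low}
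b_-\ge\beta(s_-)\qquad\text{and}\qquad\ip{g_-}{y_{s_-}}-b_-\ge\ip{g_+}{y_{s_-}}-b_+ .
\end{equation}
If a subgradient was returned at $s_-$, its cut has these properties. If a separating vector $a$ was returned, then $\ip a{y_{s_-}}>0$ because the origin is interior to $\dom f_i$. We scale $a$ so that $\ip a{y_{s_-}}=1$ and take $(g_-,b_-)=(g_+,b_+)+\beta(s_-)(a,1)$.

If $b_+\ge\beta(s_-)$, let $p=(g_+,b_+)$. Otherwise let $p$ be the convex combination of the two cuts with $b=\beta(s_-)$. Take $s=s_+$ and $F=(1+s_+)f_i(y_{s_+})$. Then (i) and (iii) hold, and (ii) follows from \eqref{eq:low}:
\[
\ip gx-(1+s_-)b\ge\ip{g_+}x-(1+s_-)b_+\ge\ip{g_+}x-(1+s_+)b_+=F .
\]

\emph{Proximal model.} For $\lambda>0$, let $y=\prox_{\lambda f_i}(x)$ and $g_\lambda=(x-y)/\lambda\in\partial f_i(y)$. Let $p$ be the corresponding cut. Then (i) and (ii) hold with $F=f_i(y)$ and $s=\lambda\norm{g_\lambda}/R$. For (iii), we need $|h(\lambda)|\le\xi$, where
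\[
h(\lambda)=\lambda\norm{g_\lambda}/R-\delta\ln(1+mR\norm{g_\lambda}).
\]
Monotonicity of $\partial f_i$ gives $(\norm{g_\lambda}-\norm{g_\mu})(\lambda\norm{g_\lambda}-\mu\norm{g_\mu})\le0$. So $\norm{g_\lambda}$ is nonincreasing in $\lambda$, and $\lambda\norm{g_\lambda}$ is nondecreasing. The map $I-\prox_{\lambda f_i}$ is nonexpansive and has norm at most $\lambda\norm{g_i^0}\le\lambda/R$ at the origin. Hence for $\lambda\le\lambda_+:=\delta mR^2$, we have $s\le S:=2D/R+m$. On this range, it follows that $h$ is $(S+1)$-Lipschitz as a function of $\ln\lambda$.

The inequality $\ln(1+t)\le t$ gives $h(\lambda_+)\ge0$. At $\lambda_-=\xi R^2e^{-S/\delta}$, either $s\le\xi$ or $R\norm{g_{\lambda_-}}\ge e^{S/\delta}$, and in both cases $h(\lambda_-)\le\xi$. Bisection on $\ln\lambda$ therefore achieves (iii) in $O(\log(S/(\delta\xi)))=O(L)$ steps.
\end{proof}

\section{Analysis of Convergence}\label{sec:analysis}

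We begin by checking that the weights computed at the start of a block remain valid until its end.

\begin{lemma}\label{lem:local}
Throughout Algorithm~\ref{alg}, the points $x$, $u_k$ and $q_k$ lie in $B(2D)$, and
\[
\norm{q_k-q_0}\le r,\qquad \omega_i/2\le w_i(q_k)\le2\omega_i\quad\text{for all }i.
\]
In the first-order model, $\norm{G_k}\le2/R$.
\end{lemma}
\begin{proof}
We use induction on the steps. A step is taken only when $\norm{q_k-q_0}\le r/2$, in which case Lemma~\ref{lem:stable} gives $\norm{g_i(q_k)}\le2\omega_i/R$. Also $\norm{c_i}\le4\omega_i/R$. So $\norm{G_k}$ is at most $2/R$ in the first-order model and $10/R$ in the proximal model. In either case $\norm{q_{k+1}-q_k}=\tau\eta\norm{G_k}\le r/2$. Hence $\norm{q_{k+1}-q_0}\le r$ and $\norm{u_{k+1}-v}\le r/\tau\le D$, where $v\in B(D)$. Since $W\ge1$ and $k\le N$, the update of $x$ is a convex combination of $x$ and the $q_j$.
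\end{proof}

In the next two lemmas we assume that there is room to improve, in the sense that
\begin{equation}\label{eq:room}
\hat f\le-(1+5\alpha).
\end{equation}
We compare the iterates with the point $x^\circ=(1-\alpha)\hat x$ and the level $z=-(1+\alpha)^2$. If a block is not stopped by the radial test, then Proposition~\ref{prop:recover} shows that
\begin{equation}\label{eq:notdone}
\Phi(x)>z\qquad\text{and}\qquad\Phi(q_0)>z .
\end{equation}

The total weight $W$ can be exponentially large, and the steps are normalized by it. This causes no loss, because heavy cuts miss $x^\circ$ by a proportionally large margin. For any cuts $p_i=(g_i,b_i)\in\C_i$, we have $\ell_{p_i}(x^\circ)\le(1-\alpha)f_i(\hat x)-\alpha b_i$ and $b_i\ge w(p_i)-1/m$. By \eqref{eq:room} and $\alpha\le1/8$,
\begin{equation}\label{eq:margin}
\sum_i\ell_{p_i}(x^\circ)\le(1-\alpha)\hat f+\alpha-\alpha\sum_iw(p_i)\le z-\alpha\sum_iw(p_i).
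\end{equation}
This leads to the following inequality, in which every step gains $\alpha/4$ regardless of $W$.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:room}. At every sampled step, conditionally on the past,
\[
\E\Big[\ip{G_k}{u_k-x^\circ}-\frac\eta2\norm{G_k}^2\Big]\ge\frac{\E\,\Phi(q_{k+1})-\Phi(x)}{\tau W}+\frac\alpha4 .
\]
\end{lemma}
\begin{proof}
Write $G,u,q,q'$ for $G_k,u_k,q_k,q_{k+1}$. Let $p_i=(g_i,b_i)$ be the cut of $f_i$ that the line search would return at $q$, and let $\ell=\sum_i\ell_{p_i}$. This affine function has slope $W\E G$. Define the nonnegative gaps
\[
\Delta_i=\phi_i(x)-\ell_{p_i}(x),\qquad\Delta=\sum_i\Delta_i,\qquad\Delta'=\Phi(q')-\ell(q').
\]
Since $q=(1-\tau)x+\tau u$,
\[
\tau W\ip{\E G}{u-x^\circ}=\ell(q)-(1-\tau)\ell(x)-\tau\ell(x^\circ).
\]
We treat the three terms in turn. From $q'=q-\tau\eta G$, we get $\ell(q)=\E[\Phi(q')-\Delta']+\tau\eta W\norm{\E G}^2$. By definition, $\ell(x)=\Phi(x)-\Delta$. By \eqref{eq:notdone}, \eqref{eq:margin} and Lemma~\ref{lem:local}, $\ell(x^\circ)\le\Phi(x)-\alpha W/2$. As $\tau\le1/2$, it follows that
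\[
\ip{\E G}{u-x^\circ}\ge\frac{\E\,\Phi(q')-\Phi(x)}{\tau W}+\frac\alpha2+\eta\norm{\E G}^2+\frac{\Delta/2-\E\Delta'}{\tau W}.
\]
So it is enough to prove
\begin{equation}\label{eq:need}
\frac\eta2\E\norm G^2+\frac{\E\Delta'}{\tau W}\le\frac\alpha4+\eta\norm{\E G}^2+\frac{\Delta}{2\tau W}.
\end{equation}
Let $p_i'=(g_i',b_i')$ be the cut that would be returned at $q'$. Both $w(p_i)$ and $w(p'_i)$ are at most $2\omega_i$, and $6\zeta=\alpha\tau/8$. Summing \eqref{eq:upperB} gives
\begin{equation}\label{eq:gap}
\Delta'\le\sum_i\Big(\tau\eta\norm G\,\norm{g_i-g_i'}-\frac{\delta|p_i-p_i'|^2}{8\omega_i}\Big)+\frac{\alpha\tau W}8 .
\end{equation}

\emph{First-order model.} Here $\norm G\le2/R$ and $\norm{g_i-g_i'}\le4\omega_i/R$. By \eqref{eq:gap}, the left side of \eqref{eq:need} is at most $10\eta/R^2+\alpha/8=\alpha/4$.

\emph{Proximal model.} Here $|p_i-p_i'|=R\norm{g_i-g_i'}$ and $\tau\eta=\delta R^2/640$. Maximizing each term of \eqref{eq:gap} over $\norm{g_i-g_i'}$ shows that
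\[
\frac{\Delta'}{\tau W}\le\frac{2\tau\eta^2}{\delta R^2}\norm G^2+\frac\alpha8\le\frac\eta2\norm G^2+\frac\alpha8 .
\]
Thus \eqref{eq:need} follows once we show $\eta\,\E\norm{G-\E G}^2\le\Delta/(2\tau W)+\alpha/8$. We claim that
\begin{equation}\label{eq:var}
\frac{\norm{g_i-c_i}^2}{\omega_i}\le\frac{32}{\delta R^2}(\Delta_i+2\zeta\omega_i).
\end{equation}
If $w_i(x)\le4\omega_i$, then $c_i=g_i(x)$, and \eqref{eq:lowerB} gives $\Delta_i\ge\delta R^2\norm{g_i-c_i}^2/(16\omega_i)-4\zeta\omega_i$. Otherwise $c_i=0$ and $w_i(x)>4\omega_i\ge2w(p_i)$. In that case \eqref{eq:lowerB} gives
\[
\Delta_i\ge\Big(\frac\delta{16}-\zeta\Big)w_i(x)\ge\frac{\delta\omega_i}8\ge\frac{\delta R^2\norm{g_i}^2}{32\omega_i}.
\]
This proves \eqref{eq:var}. Consequently,
\[
\eta\,\E\norm{G-\E G}^2\le\frac\eta W\sum_i\frac{\norm{g_i-c_i}^2}{\omega_i}\le\frac1{20\tau}\Big(\frac\Delta W+2\zeta\Big)\le\frac\Delta{2\tau W}+\frac\alpha8 .\qedhere
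\]
\end{proof}

Lemma~\ref{lem:step} limits the number of sampled steps. We must also limit the number of blocks, some of which may end after very few steps. The halving in the update of $v$ serves this purpose: a block that ends early has moved far, and discarding half of that movement decreases our potential.

\begin{lemma}\label{lem:call}
If \eqref{eq:room} holds, then with probability at least $1/2$, Algorithm~\ref{alg} returns a point of $B(2D)$ with objective value at most $-(1+\alpha)$.
\end{lemma}
\begin{proof}
Consider a block that is not stopped by the radial test. Suppose that it takes $T$ steps and ends with $x^+$ and $v^+$. Put
\[
Z^+=\Phi(x)+\frac1{NW}\sum_{j=1}^T\big(\Phi(q_j)-\Phi(x)\big).
\]
By convexity, $\Phi(x^+)\le Z^+$. The cuts at $q_0$ and \eqref{eq:notdone} give $\Phi(q_j)\ge\Phi(q_0)-\zeta W-rW/R\ge z-\alpha W$. Since $\Phi(x)>z$ and $T\le N$, it follows that $Z^+\ge z-\alpha$.

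Rescaling into $B(D)$ does not increase the distance to $x^\circ$. By the parallelogram law,
\begin{align*}
\norm{v^+-x^\circ}^2&\le\tfrac12\norm{v-x^\circ}^2+\tfrac12\norm{u_T-x^\circ}^2-\tfrac14\norm{u_T-v}^2\\
&=\norm{v-x^\circ}^2-\eta\sum_{k<T}\Big(\ip{G_k}{u_k-x^\circ}-\frac\eta2\norm{G_k}^2\Big)-\tfrac14\norm{u_T-v}^2 .
\end{align*}
Whether a step is taken is decided before its sample is drawn. So Lemma~\ref{lem:step} applies to each term, and conditionally on the start of the block,
\begin{equation}\label{eq:block}
\E\Big[\norm{v^+-x^\circ}^2+\frac{\eta N}\tau Z^++\frac{\alpha\eta T+\norm{u_T-v}^2}4\Big]\le\norm{v-x^\circ}^2+\frac{\eta N}\tau\Phi(x).
\end{equation}

Let $Z$ equal $z+3\alpha$ initially and $Z^+$ after each block. Initially $\Phi(x)\le-1\le Z$, so $\Phi(x)\le Z$ at the start of every block. Define
\[
\mathcal E=\norm{v-x^\circ}^2+\frac{\eta N}\tau(Z-z+\alpha)\qquad\text{and}\qquad A=\frac{\alpha\eta N}{\tau}.
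\]
The choice of $N$ gives $D^2\le A\le D^2+\alpha\eta/\tau$. The potential $\mathcal E$ is never negative, and it starts at no more than $D^2+4A\le5A$. By \eqref{eq:block}, the sum of $(\alpha\eta T+\norm{u_T-v}^2)/4$ over all completed blocks has expectation at most $5A$.

A block with $T=N$ contributes at least $A\tau/4$ to this sum. Any other block has $\norm{u_T-v}>r/(2\tau)$ and contributes at least $r^2/(16\tau^2)$. By \eqref{eq:params} and $\tau\le\Lambda_\alpha^{-2/3}/(4L)$,
\[
\frac{A\tau^2}{r^2}\le(64L\Lambda_\alpha\tau)^2+\frac{\alpha\eta\tau}{r^2}\le256\Lambda_\alpha^{2/3}+16L\le\frac{17}\tau .
\]
So every completed block contributes at least $A\tau/272$, and the expected number of completed blocks is at most $1360/\tau$. Failure requires at least twice that many, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:first} and \ref{thm:prox}}

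Call the sequence of calls with one value of $\alpha$ a stage. Say that the stage is \emph{complete} if its last output $x$ has $|\hat f|<(1+5\alpha)|f(x)|$. No call makes the objective worse. As long as this inequality fails, \eqref{eq:room} holds after scaling, so by Lemma~\ref{lem:call} each call multiplies $|f(x)|$ by at least $1+\alpha$ with probability at least $1/2$.

By \eqref{eq:below}, $|\hat f|\le(1+D/R)|f(0)|$. Hence $\lceil\log_{9/8}(1+D/R)\rceil$ successes complete the first stage. A stage that follows a complete one begins with $|\hat f|<(1+10\alpha)|f(x)|$, so ten successes complete it. By Hoeffding's inequality, $O(\log(2\Lambda))$ calls reduce the failure probability of each such stage to $1/(4J)$. Thus all stages are complete with probability at least $3/4$. The final point then has $|f(x)|\ge|\hat f|/(1+\epsilon)$, and so it is an $\epsilon$-solution.

A block makes $O(m+N)$ line searches and function evaluations. By Proposition~\ref{prop:search}, one call therefore makes
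\[
O\Big(\frac{L(m+N)}\tau\Big)=O\Big(L\Big(\frac m\tau+\frac{D^2}{\alpha\eta}\Big)\Big)
\]
queries. In the first-order model, $m/\tau=4Lm\Lambda_\alpha^{2/3}$ and $D^2/(\alpha\eta)=80\Lambda_\alpha^2$. In the proximal model,
\[
\frac m\tau\le4L\big(m\Lambda_\alpha^{2/3}+\sqrt m\,\Lambda_\alpha\big)\qquad\text{and}\qquad\frac{D^2}{\alpha\eta}=1280L\tau\Lambda_\alpha^2\le320\sqrt m\,\Lambda_\alpha .
\]
In every stage $L=O(\log(2m\Lambda))$, and $\Lambda_\alpha$ doubles from one stage to the next, ending below $10\Lambda$. Summing the geometric series and multiplying by the number of calls per stage proves both theorems.

\section{Analysis of Lower Bounds}\label{sec:lower}

Each hard instance is built from a uniformly random orthonormal family $\{e_j\}$, and we write $x_{[j]}=\ip{e_j}x$. We run the algorithm against a simulated oracle that reveals these vectors gradually. The following standard observation will show that the simulation agrees with the true oracle.

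\begin{lemma}\label{lem:hide}
Suppose that a process reveals some of $M$ uniformly random orthonormal vectors and produces at most $Q$ points of $B(D)$. Suppose that each of its choices depends only on the vectors revealed so far and on independent randomness. If $\sigma>0$ and $n\ge M+100QMD^2/\sigma^2$, then with probability at least $0.99$, each point $x$ has $|x_{[j]}|\le\sigma$ for every $e_j$ that was unrevealed when $x$ was produced.
\end{lemma}
\begin{proof}
Given the past, an unrevealed vector is uniform on the unit sphere of a subspace of dimension at least $n-M$. So $\E x_{[j]}^2\le D^2/(n-M)$. Apply Markov's inequality and a union bound.
\end{proof}

All of our summands are infinite outside $B(D)$, where the oracle returns the separating vector $a=x$. We apply Lemma~\ref{lem:hide} to the queries in $B(D)$, the simulated proximal points and the output.

Two of our bounds come from hiding the links of a chain of constraints among the summands. Given $e_0,\dots,e_T$, put
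\[
t(x)=2x_{[0]}/D\qquad\text{and}\qquad K=\{x\in B(D)\mid t(x)\le1\}.
\]
A \emph{$\sigma$-chain} consists of closed halfspaces $H_1,\dots,H_T$ containing the origin, with two properties. First, $H_j$ is given by a fixed inequality in $x_{[0]}$, $x_{[j-1]}$ and $x_{[j]}$. Second, for $j\ge2$, $H_j$ contains every $x\in K$ with $|x_{[j-1]}|\le\sigma$ and $|x_{[j]}|\le\sigma$. Starting from $\pi_0=1$, draw each $\pi_j$ uniformly from $\{1,\dots,m\}\setminus\{\pi_{j-1}\}$. Define
\begin{equation}\label{eq:chain}
f_i(x)=-\frac{1+t(x)}m\quad\text{on }K\cap\bigcap_{j\ge1:\,\pi_j=i}H_j,\qquad f_i(x)=\infty\quad\text{elsewhere.}
\end{equation}
On the domain, the oracle returns the gradient of this affine function. Outside $K$, it separates from $K$. At any other point, it returns the normal of the first violated $H_j$ with $\pi_j=i$.

\begin{lemma}\label{lem:chain}
Let $n$ be sufficiently large. In either model, an algorithm making at most $mT/32$ queries to \eqref{eq:chain} has, with probability greater than $1/2$, an output $x$ with $x\notin B(D)$ or $|x_{[T]}|\le\sigma$.
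\end{lemma}
\begin{proof}
The simulation keeps a counter $k$, initially $0$, and has revealed $e_0,\dots,e_k$. On a query to $f_i$, it first increments $k$ if $k<T$ and $i=\pi_{k+1}$. It then answers as if only $H_1,\dots,H_k$ were present. Consecutive links belong to different summands, so every link of $f_i$ that it omits has $j\ge k+2$. On the event of Lemma~\ref{lem:hide}, the omitted links contain the query point if it lies in $K$, and they contain the simulated proximal point. Hence all simulated answers are correct.

Given the simulation up to the moment when the counter becomes $j-1$, the index $\pi_j$ is uniform over $m-1$ values. So the counter advances within the next $(m-1)/8$ queries with probability at most $1/8$. To reach $T$ within $mT/32\le(m-1)T/16$ queries, this must happen for at least half of the links. By Markov's inequality, that has probability at most $1/4$. Otherwise $e_T$ is unrevealed at the end, so the conclusion holds with probability at least $0.74$.
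\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We prove the three terms separately. In each case, we give a random instance on which an algorithm with too few queries fails with probability greater than $1/2$.

\medskip\noindent\emph{The term $m\Lambda^{2/3}$, in both models.}
Let $T=\lfloor(\Lambda/40)^{2/3}\rfloor\ge1$, $\theta=D/(2\sqrt T)$ and $\sigma=\epsilon R/2$. Use \eqref{eq:chain} with the $\sigma$-chain
\begin{align*}
H_1&:\quad\theta\,t(x)-x_{[1]}\le4R(1-t(x))+\epsilon R,\\
H_j&:\quad x_{[j-1]}-x_{[j]}\le4R(1-t(x))+\epsilon R\qquad(j\ge2).
\end{align*}
On $B(R)$ we have $|t(x)|\le1/2$. There the left sides are at most $\sqrt2R$ and the right sides are at least $2R$, so \eqref{eq:R} holds. The point $\frac D2e_0+\theta\sum_{j\ge1}e_j$ is feasible, so $\hat f=-2$. An $\epsilon$-solution is therefore feasible with $t(x)\ge1-2\epsilon$. Adding the $T$ inequalities gives
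\[
x_{[T]}\ge\theta/2-9T\epsilon R\ge T\epsilon R>\sigma .
\]
By Lemma~\ref{lem:chain}, more than $mT/32$ queries are needed.

\medskip\noindent\emph{The term $\Lambda^2$, in the first-order model.}
Let $T=\lfloor\Lambda^2/16\rfloor$ and $\sigma=\epsilon R/(3T+1)$. On $B(D)$, set every summand to
\[
f_i(x)=\frac1m\Big(-1+\frac1R\max_{1\le j\le T}\{x_{[j]}-3j\sigma\}\Big),
\]
with the oracle returning the gradient of the first maximal piece. Then \eqref{eq:R} holds, and $\hat f\le-1-D/(R\sqrt T)\le-1-4\epsilon$. The simulation answers the $k$th query by revealing $e_k$ and using only the pieces $j\le k$. This is correct on the event of Lemma~\ref{lem:hide}, since piece $k$ then exceeds all later pieces. After fewer than $T$ queries, an output in $B(D)$ has $|x_{[T]}|\le\sigma$. Hence $f(x)\ge-1-\epsilon>(1-\epsilon)\hat f$.

\medskip\noindent\emph{The term $\sqrt m\,\Lambda$, in the proximal model.}
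Let $k=\lfloor m/2\rfloor$ and $T=\lfloor\Lambda/(100\sqrt k)\rfloor$. If $T=0$, then $\sqrt m\,\Lambda=O(m)$ and the first case suffices. Otherwise, take $kT$ orthonormal vectors $e_{a,j}$ with $1\le a\le k$ and $1\le j\le T$. Put $\theta=D/\sqrt{kT}$ and $\sigma=\theta/(4T+2)$. With the convention $x_{[a,0]}=\theta$, let
\[
h_{a,j}(x)=\max\{0,\ x_{[a,j-1]}-x_{[a,j]}-2\sigma\}.
\]
Assign $h_{a,j}$ to summand $2a-1$ if $j$ is odd and to summand $2a$ if $j$ is even. On $B(D)$, set
\[
f_i(x)=\frac1m\Big(-1+\frac1{4R\sqrt T}\sum_{(a,j)\text{ assigned to }i}h_{a,j}(x)\Big).
\]
The oracle forms its subgradient from the strictly positive terms.

The number $\nu=\theta/(R\sqrt T)$ lies in $[100\epsilon,200\epsilon]$, so it is at most $2$. Each coordinate occurs at most once in a summand, so on $B(R)$ the inner sum is at most $\theta+R\sqrt T\le3R\sqrt T$. Thus \eqref{eq:R} holds. The point $\theta\sum_{a,j}e_{a,j}$ shows that $\hat f=-1$.

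The simulation keeps one counter for each $a$. When the summand holding the next term of chain $a$ is queried, it increments that counter and reveals the corresponding vector. It answers using only the terms revealed so far. The omitted terms of the queried summand are nonnegative and involve only unrevealed vectors. On the event of Lemma~\ref{lem:hide}, they vanish at the query point, if it lies in $B(D)$, and at the simulated proximal point. So the answers are correct.

After at most $kT/2$ queries, $e_{a,T}$ is unrevealed for at least $k/2\ge m/6$ values of $a$. For each of these, an output in $B(D)$ has $\sum_jh_{a,j}(x)\ge\theta-(2T+1)\sigma=\theta/2$. Hence $f(x)\ge-1+\nu/48>-1+\epsilon$. Since $kT=\Omega(\sqrt m\,\Lambda)$, the theorem follows.

\subsection{Proof of Theorem \ref{thm:center}}

Let $T=\lfloor D^2/(36R^2)\rfloor\ge1$ and $\sigma=2^{-T}D/40$. Use \eqref{eq:chain} with the $\sigma$-chain
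\[
H_j:\quad x_{[j]}\ge x_{[j-1]}/2-2\sigma .
\]
The origin is strictly feasible and every $f_i(0)<0$. The point $\bar x=3R\sum_{j\ge1}e_j$ has norm at most $D/2$. It satisfies each link with slack at least $3R/2$, while each normal has length $\sqrt5/2$. On the ball of radius $R$ about $\bar x$, all links therefore hold and $|t(x)|\le1/3$. So every $f_i$ is negative on this ball, as promised.

The point $\frac D2\sum_{j\ge0}2^{-j}e_j$ is feasible, so $\hat f=-2$. A $\frac14$-solution is thus feasible with $x_{[0]}\ge D/4$. Following the chain gives
\[
x_{[T]}\ge2^{-T}D/4-4\sigma=6\sigma>\sigma .
\]
By Lemma~\ref{lem:chain}, more than $mT/32=\Omega(mD^2/R^2)$ queries are needed.

The dimension required by Lemma~\ref{lem:hide} is polynomial in $m$ and $\Lambda$ for Theorem~\ref{thm:lower}. For Theorem~\ref{thm:center} it is exponential in $D^2/R^2$, and we do not claim that bound in polynomial dimension.

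\end{document}
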